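# When Gradient Clipping Works with Adam: Sharp Dimension Thresholds for Incremental Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Adam applied to norm-clipped component gradients of a nonconvex finite sum in $\mathbb R^n$, with a fixed clipping threshold, in random or cyclic order. The angle and norm-ratio conditions that make clipped incremental gradient methods converge do not suffice for Adam. In high dimension, we construct a problem on which clipping alone and Adam alone both converge, while their combination drives the loss to infinity from suitable starting points. We then determine when the combination works, up to constants, under relaxed smoothness and for sufficiently small stepsize and slow second-moment averaging. At a fixed angle constant in $[1/2,1)$, the admissible relative spread of the gradient norms has order $n^{-1/4}$. At a fixed relative variance, the worst-case critical batchsize has order $n^{1/3}$. Under bounded variance and in large dimension, the error floor has three regimes and exceeds that of clipped SGD by a factor of up to $n^{1/3}$. The lower bounds assume a small stabilizer in Adam, and they also hold for AdaGrad. Finally, we show that repeating clipped components within the cyclic order restores convergence in every dimension, under any affine bound on the noise.

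## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where $f_i$ is typically the loss on one batch. An incremental method uses one component $f_{i_k}$ at step $k$. In *random order* the indices are independent and uniform. In *cyclic order* they run through $1,\dots,m$ periodically. To prevent gradient explosion, the gradient is clipped at a threshold $\eta>0$:

$$d_k=\mathcal C(\nabla f_{i_k}(x_k);\eta),\qquad \mathcal C(g;\eta)=\frac{\eta\,g}{\max\{\|g\|,\eta\}}.\tag{2}$$

Qian et al. (2021) analyzed the iteration $x_{k+1}=x_k-\alpha d_k$ in both orders. They proved convergence when the component gradients make acute angles with $\nabla f$ and have comparable norms, and they observed that larger batches tend to improve both properties. They left open what happens when clipping is combined with AdaGrad or Adam, which is now standard practice in training language models.

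We answer this question for the iteration

$$\begin{aligned}
u_k&=\beta u_{k-1}+(1-\beta)d_k, & v_k&=(1-\theta)v_{k-1}+\theta d_k^2,\\
P_k&=\operatorname{diag}(v_k+\varepsilon^2)^{-1/2}, & x_{k+1}&=x_k-\alpha P_ku_k .
\end{aligned}\tag{3}$$

Squares are taken coordinatewise, $u_{-1}=v_{-1}=0$, $\beta\in[0,1)$, $\theta\in(0,1)$ and $\varepsilon>0$. This is Adam (Kingma and Ba, 2015) with $\beta_2=1-\theta$, with the stabilizer inside the square root and without bias correction. AdaGrad (Duchi et al., 2011) uses $\beta=0$ and $v_k=v_{k-1}+d_k^2$ instead.

The first three results below hold in both orders. Their convergence parts assume relaxed smoothness and sufficiently small $\theta$ and $\alpha/\theta$. Their divergence parts hold from suitable starting points, for Adam with small $\varepsilon$ and then sufficiently small $\alpha,\theta$, and for AdaGrad with any parameters.

- **How much the gradient norms may differ.** Let $c_1\in[1/2,1)$ be a fixed lower bound on the average cosine, and let $c_2$ bound the ratio of the smallest to the largest gradient norm. Without adaptivity, every $c_2>0$ gives convergence. For Adam, the transition occurs at $1-c_2\asymp n^{-1/4}$.

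- **How large the batch must be.** Suppose that the per-sample gradient variance is at most $\rho^2\|\nabla f\|^2$. Then batchsize $9\rho^2n^{1/3}$ suffices for every threshold. For $\rho\le1/2$ and large $n$, we give a single problem on which every batchsize up to $\rho^2n^{1/3}/4000$ fails. Clipped SGD and unclipped Adam converge on this problem at every batchsize.

- **The error floor.** Under a variance bound $\sigma^2$, and for $n$ above an absolute constant, the smallest gradient norm that clipped Adam can guarantee has order
$$\Phi=\min\left\{n^{1/6}\sigma,\ \max\left\{\frac{n^{1/2}\sigma^3}{\eta^2},\frac{n^{1/4}\sigma^2}{\eta}\right\}\right\}.\tag{4}$$

- **A change of order that removes the obstruction.** We keep (2) and (3), but repeat each component until its clipping factors add up to one. Under relaxed smoothness and any affine noise bound, the method then finds a $\delta$-stationary point in $O(\delta^{-3})$ steps with suitable $\alpha,\theta$, for every fixed $n$ and $\eta$.

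Section 2 discusses earlier work. Section 3.1 derives a descent criterion, Section 3.2 turns it into a convergence theorem, Section 3.3 gives the matching lower bounds, and Section 3.4 treats the modified order. Section 4 concludes. The theorems are proved in the appendices.

## 2 Related Work

Zhang et al. (2020) introduced relaxed smoothness to explain the benefit of clipping. At a fixed threshold, clipping biases the mean update. Chen et al. (2020) control this bias through symmetry, and Qian et al. (2021) through angles and norms. Koloskova et al. (2023) show that, under bounded variance, the floor of clipped SGD has order $\min\{\sigma,\sigma^2/\eta\}$. Lobanov and Koloskova (2026) show that, under relative variance $\rho^2$, batchsize $72\rho^2$ removes the floor. These conditions are all independent of the dimension. We give the counterparts of the last three results for Adam, and each necessarily depends on $n$.

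Without clipping, Adam can fail when $\beta_2$ is fixed before the problem is chosen (Reddi et al., 2018). This failure disappears as $\beta_2\to1$ (Défossez et al., 2022; Zhang et al., 2022; Li et al., 2023), whereas the failure studied here persists in that limit. Chezhegov et al. (2025) and Mazumder et al. (2026) prove high-probability guarantees for clipped adaptive methods with thresholds calibrated to the horizon or target accuracy. Fang et al. (2026) discuss a potential failure of clipping under stochastic preconditioning and heavy-tailed noise. For private Muon, Gaponov et al. (2026) and Bhusal et al. (2026) split the clipped mean into a rescaled gradient and a residual, which is also our starting point.

Clipping bias can be removed by feeding vector-valued errors back into the update (Elesedy and Hutter, 2023; Khirirat et al., 2023). Our rule changes only the order, using scalar counters modeled on deficit round robin scheduling (Shreedhar and Varghese, 1996). The proofs use three standard devices: a shifted iterate for momentum (Chen et al., 2019), a corrector for dependent sampling (Benveniste et al., 1990), and hard instances that are linear on a half-space (see, e.g., Kim, 2026).

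## 3 Theoretical Analysis

We assume the following throughout.

- **(A1).** $f\ge f^*>-\infty$. We write $\Delta=f(x_0)-f^*$.
- **(A2).** Every $\psi\in\{f,f_1,\dots,f_m\}$ is $C^2$ and satisfies $\|\nabla^2\psi\|\le L_0+L_1\|\nabla\psi\|$.

Here (A2) combines (A2) and (A5) of Qian et al. (2021). Write $\operatorname{av}$ for the average over $i$. At a point $x$, put

$$g_i=\nabla f_i(x),\qquad g=\nabla f(x),\qquad G=\|g\|,\qquad S^2=\operatorname{av}\|g_i-g\|^2 .$$

The two remaining conditions of Qian et al., imposed there at the iterates, are:

- **(A3).** $\cos\angle(g_i,g)\ge0$ for all $i$, and $\operatorname{av}\cos\angle(g_i,g)\ge c_1>0$.
- **(A4).** $\min_i\|g_i\|\ge c_2\max_i\|g_i\|$, with $0<c_2\le1$.

Both are taken to hold where all $g_i$ vanish. We use them only where stated.

### 3.1 How and when clipping works with adaptive stepsizes

Let

$$h_i=\mathcal C(g_i;\eta),\qquad F=\operatorname{av}h_i,\qquad V=\operatorname{av}h_i^2\in\mathbb R^n .$$

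Conditions (A3) and (A4) make $\langle g,F\rangle$ positive. For Adam, the relevant quantity is $\langle g,PF\rangle$ with $P$ close to $\operatorname{diag}(V)^{-1/2}$, and it can have the opposite sign. Our examples use the orthonormal vectors

$$p=(1,0,\dots,0),\qquad w=(0,1,\dots,1)/\sqrt{n-1}.$$

**Example 1.** Let $g_1=8p+6w$, $g_2=3p-4w$ and $\eta=1$. Both angles with $g=5.5p+w$ are acute, and the norm ratio is $1/2$. We have $F=0.7p-0.1w$, so $\langle g,F\rangle=3.75$. However, $V_1=1/2$ and $V_j=1/(2n-2)$ for $j\ge2$. Hence

$$\langle g,\operatorname{diag}(V)^{-1/2}F\rangle=\sqrt2\,\bigl(3.85-0.1\sqrt{n-1}\bigr),$$

which is negative for $n\ge1484$.

In this example, clipping reverses a small part of the gradient that is spread over many coordinates, and the adaptive stepsizes magnify that part. To bound this effect in general, define

$$N_i=\max\{\|g_i\|,\eta\},\qquad N=\operatorname{av}N_i,\qquad \nu^2=\operatorname{av}(N_i/N-1)^2,$$

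$$H^2=\operatorname{av}\|h_i\|^2,\qquad s^2=\operatorname{av}\|h_i-F\|^2 .$$

Note that $s\le H\le\eta$ and $N\ge\max\{G,\eta\}$. Our criterion is

$$5\sqrt n\,\nu^2sH\le(\eta G/N)^2.\tag{5}$$

**Lemma 3.1.** *Suppose that (5) holds. Let $v\ge0$ satisfy $\|v-V\|_\infty\le\varepsilon^2$, and let $P=\operatorname{diag}(v+\varepsilon^2)^{-1/2}$. Then*

$$\langle g,PF\rangle\ge\frac{\eta G^2}{4N(\eta+\sqrt2\varepsilon)}.$$

*Proof.* Put $y=\eta g/N$. Since $\eta g_i=N_ih_i$,

$$y=F+r,\qquad r=\operatorname{av}\bigl[(N_i/N-1)(h_i-F)\bigr].$$

By Cauchy–Schwarz, $|r_j|\le\nu s_j$, where $s_j^2=V_j-F_j^2$ and $\sum_js_j^2=s^2$. Since $v_j+\varepsilon^2\ge\max\{s_j^2,\varepsilon^2\}$,

$$\langle r,Pr\rangle\le\nu^2\min\{\sqrt n\,s,\ s^2/\varepsilon\}.$$

Let $M=H+\sqrt2\varepsilon$. Then $P\succeq I/M$, and by (5),

$$M\langle r,Pr\rangle\le\nu^2(\sqrt n\,sH+\sqrt2s^2)\le\tfrac52\sqrt n\,\nu^2sH\le\tfrac12\|y\|^2 .$$

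Therefore

$$\langle y,PF\rangle=\langle y,Py\rangle-\langle y,Pr\rangle\ge\tfrac12\langle y,Py\rangle-\tfrac12\langle r,Pr\rangle\ge\frac{\|y\|^2}{4M}.$$

Multiply by $N/\eta$ and use $H\le\eta$. ∎

The criterion involves neither $\varepsilon$ nor the condition number of $P$. The reason is that a coordinate with a large stepsize has a small variance, and hence a small residual $r_j$.

**Lemma 3.2.** *Each of the following conditions at $x$ implies (5).*

*(a) $\|g_i\|\le\eta$ for all $i$.*

*(b) (A3) and (A4) hold with $1-c_2\le c_1n^{-1/4}/3$.*

*(c) $S\le n^{-1/6}G/3$.*

*(d) $S\le\sigma$ and $G\ge20\Phi$.*

*In each case $N\le\Lambda(1+G)$, where $\Lambda$ depends only on $\eta$ and the constants in the condition.*

*Proof.* In case (a), $\nu=0$ and $N=\eta$.

In case (b), let $M_g=\max_i\|g_i\|$. The ratio of the smallest to the largest $N_i$ is at least $c_2$, so $\nu\le(1-c_2)/(2c_2)$. Also

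$$G=\operatorname{av}\|g_i\|\cos\angle(g_i,g)\ge c_1c_2M_g .$$

This gives $N\le\eta+G/(c_1c_2)$ and $\eta G/N\ge c_1c_2\min\{\eta,M_g\}\ge c_1c_2H$. As $c_2\ge2/3$,

$$5\sqrt n\,\nu^2sH\le\frac{5c_1^2H^2}{36c_2^2}\le c_1^2c_2^2H^2 .$$

For (c) and (d), we have $N\le\eta+G+S$. The map $z\mapsto\max\{\|z\|,\eta\}$ is 1-Lipschitz, so $\nu\le S/N$. With $y=\eta g/N$,

$$h_i-y=\eta(g_i-g)/N+(1-N_i/N)h_i ,$$

whose root mean square is at most $2\eta S/N$. Thus $s\le2\eta S/N$ and $H\le\eta(G+2S)/N$. Consequently, (5) follows from

$$10\sqrt n\,S^3(G+2S)\le G^2\max\{G,\eta\}^2.\tag{6}$$

In case (c), the left side is at most $\frac{10}{27}\cdot\frac53G^4\le G^4$. In case (d), either (c) holds, or both $G\ge20\sqrt n\sigma^3/\eta^2$ and $G\ge20n^{1/4}\sigma^2/\eta$. In the latter event, the left side is at most $(\frac12+\frac1{20})G^2\eta^2$. ∎

### 3.2 Convergence of Adam with gradient clipping

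Write $G_k=\|\nabla f(x_k)\|$.

**Theorem 3.1.** *Assume (A1) and (A2). Let $\Omega$ be a Borel set on which (5) and $N\le\Lambda(1+G)$ hold. There is a constant $K$, depending only on $n,m,\eta,\varepsilon,\beta,L_0,L_1,\Lambda$, such that the following statements hold for (3) in either order whenever $K\alpha\le\theta\le1/K$.*

*(i) If all iterates lie in $\Omega$, then*

$$\frac1T\sum_{k<T}\mathbb E\,\frac{G_k^2}{1+G_k}\le K\left(\frac{1+\Delta}{\alpha T}+\theta\right).\tag{7}$$

*(ii) Let $0<\delta\le1$ and $\theta\le\delta^2/K$. The first time $\tau$ at which $x_\tau\notin\Omega$ or $G_\tau\le\delta$ satisfies*

$$\mathbb E\tau\le\frac{K(1+\Delta)}{\alpha\delta^2}.$$

With $\alpha$ and $\theta$ of order $T^{-1/2}$, the bound (7) is $O(T^{-1/2})$.

By *batchsize $b$* we mean that the components are the averages over all ordered $b$-tuples of sample losses. Random order is then minibatch sampling with replacement, and $S^2$ is the per-sample variance divided by $b$.

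**Corollary 3.1.** *Assume (A1) and (A2), and fix any $\eta,\varepsilon>0$ and $\beta\in[0,1)$. With $\alpha,\theta$ as in Theorem 3.1, the following statements hold.*

1. *The bound (7) holds if (A3) and (A4) hold at the iterates with $1-c_2\le c_1n^{-1/4}/3$.*
2. *The bound (7) holds if the per-sample variance is everywhere at most $\rho^2G^2$ and $b\ge9\rho^2n^{1/3}$.*
3. *If $S\le\sigma$ everywhere, then suitable $\alpha,\theta$ of order $\delta^2$ give an iterate with $G_k\le\max\{20\Phi,\delta\}$ in expected time $O(\delta^{-4})$.*

*Proof.* In Theorem 3.1, take $\Omega$ to be the set on which (b), (c) or (d) of Lemma 3.2 holds, respectively. ∎

### 3.3 Divergence of Adam and AdaGrad with gradient clipping

We now show that all three thresholds in Corollary 3.1 have the correct order. Consider the following methods, in either order:

- AdaGrad with any $\alpha,\varepsilon>0$;
- Adam with any $\beta\in[0,1)$, any $\varepsilon\le\varepsilon_0$, and any $\alpha,\theta$ with $\alpha+\theta\le\alpha_0(\beta,\varepsilon)$.

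We call a problem, together with its threshold $\eta$, **divergent on a half-space $U$** if there are positive $\varepsilon_0$ and $\alpha_0(\cdot,\cdot)$ and a vector $t$ with the following property. For each of these methods, started at $x_0=\lambda t$,

$$\Pr\bigl\{x_k\in U\text{ for all }k,\ \text{and }f(x_k)\to+\infty\bigr\}\longrightarrow1\qquad(\lambda\to\infty).$$

In cyclic order, this says that the event occurs for all large $\lambda$.

**Theorem 3.2 (batchsize).** *Let $0<\rho\le1/2$ and $\rho^2n^{1/3}\ge4000$. There are three positive sample losses on $\mathbb R^n$, with bounded gradients and Hessians, such that*

$$\|\nabla f_i(x)-\nabla f(x)\|\le\rho\|\nabla f(x)\|\qquad\text{for all }i\text{ and }x.\tag{8}$$

*For every $\eta\le1/2$ and every batchsize $b\le\rho^2n^{1/3}/4000$, the resulting problem is divergent on a half-space.*

Inequality (8) passes to batches. It implies (A3) and (A4) on all of $\mathbb R^n$, with $c_1=\sqrt{1-\rho^2}$ and $c_2=(1-\rho)/(1+\rho)$. The problem therefore meets every hypothesis of the convergence theorems of Qian et al. (2021) for the nonadaptive clipped methods. Unclipped Adam also converges on it, by Theorem 3.1 and Lemma 3.2(a) with a threshold above the gradient bound. Only the combination fails.

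Taking $b=1$ and $\rho=64n^{-1/6}$ shows that this failure can occur even when the relative differences between all component gradients tend to zero as $n\to\infty$.

**Theorem 3.3 (norm ratio).** *Let $c_1,c_2\in[1/2,1)$ satisfy*

$$(1-c_2)^2\sqrt{n(1-c_1)}\ge150 .$$

*There are two convex components satisfying (A1) and (A2), and a half-space $U$ on which (A3) and (A4) hold with these constants, such that the problem is divergent on $U$ for every $\eta\le1/2$.*

For $m=2$, Qian et al. (2021) showed that $\langle g,F\rangle\ge0$ without any assumption. Theorem 3.3 shows that this protection is lost with adaptive stepsizes.

**Theorem 3.4 (error floor).** *There are absolute constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $\sigma,\eta>0$, there is a problem with convex components, satisfying (A1), (A2) and $S\le\sigma$ everywhere, that is divergent on a half-space on which $\|\nabla f\|\ge c\Phi$.*

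Together with Corollary 3.1, this gives the following floors, up to absolute constants. The SGD column is from Koloskova et al. (2023).

| Threshold | Clipped SGD | Clipped Adam |
|---|---|---|
| $\eta\le n^{1/6}\sigma$ | $\min\{\sigma,\sigma^2/\eta\}$ | $n^{1/6}\sigma$ |
| $n^{1/6}\sigma\le\eta\le n^{1/4}\sigma$ | $\sigma^2/\eta$ | $n^{1/2}\sigma^3/\eta^2$ |
| $\eta\ge n^{1/4}\sigma$ | $\sigma^2/\eta$ | $n^{1/4}\sigma^2/\eta$ |

Raising the threshold does not improve the order of Adam's worst case until $\eta$ reaches $n^{1/6}\sigma$. At that point the two floors differ by a factor of $n^{1/3}$.

### 3.4 Convergence of the cyclic method with replay

The bias arises because clipping gives the components unequal weights. The order of the components can be used to equalize them.

**Replay order.** Keep counters $\kappa_1,\dots,\kappa_m$, initially zero, and set $i_0=1$. After step $k$, add the clipping factor

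$$\gamma_k=\frac{\eta}{\max\{\|\nabla f_{i_k}(x_k)\|,\eta\}}$$

to $\kappa_{i_k}$. If this counter is now at least one, subtract one from it and move to the next index in cyclic order. Otherwise set $i_{k+1}=i_k$.

Each repetition evaluates a new gradient and counts as a step. If no gradient is clipped, the rule reduces to the usual cyclic order.

**Theorem 3.5.** *Assume (A1), (A2), and $S\le\sigma+\rho G$ everywhere for some $\sigma,\rho\ge0$. There is a constant $K$, depending only on $n,m,\eta,\varepsilon,\beta,L_0,L_1,\sigma,\rho,\Delta$, with the following property. If $0<\delta\le1$ and $\alpha+\theta\le\delta/K$, then (3) in replay order satisfies*

$$G_k\le\delta\qquad\text{for some }k\le\frac{K\Delta}{\alpha\delta^2}.$$

*The same holds for $x_{k+1}=x_k-\alpha d_k$ when $\alpha\le\delta/K$.*

Taking $\alpha$ of order $\delta$ gives $O(\delta^{-3})$ steps. The theorem needs neither (A3) nor (A4), and it applies to all the problems of Section 3.3.

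## 4 Concluding Remarks

Angles and norm ratios give dimension-free guarantees for clipped incremental gradient methods. For clipped Adam, the admissible spread of norms, the critical batchsize and the error floor all depend on the dimension, and we have found their worst-case orders. The obstruction disappears when clipped components are replayed.

The constants are not optimized. Those in Section 3.3 require very large $n$, although Example 1 shows the sign reversal in moderate dimension. The constants $K$ depend on $n$ and $\varepsilon$, so our sharpness claims concern thresholds and floors rather than iteration counts. For AdaGrad we have proved only the lower bounds.

## Appendix A: Common Estimates

Below, $K$ denotes a large constant that may change from line to line. For Adam, we take $\alpha\le1$, and $K$ is independent of $\alpha,\theta,k,T$. We write $\mathbb E_k$ for expectation given $i_0,\dots,i_{k-1}$.

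**Regularity.** The pointwise Lipschitz constant of $\mathcal C(\cdot;\eta)$ at $g$ is at most $\eta/\max\{\|g\|,\eta\}$. By (A2), each $h_i$ is therefore globally $(L_0+\eta L_1)$-Lipschitz. Thus $h_i,h_i^2,F,V$ are all bounded and Lipschitz.

Grönwall's inequality and (A2) give

$$\|\nabla f(x')-\nabla f(x)\|\le K(1+G(x))\|x'-x\|\qquad\text{if }\|x'-x\|\le1.\tag{9}$$

A step of length $r\le1$ against the gradient yields $f^*\le f(x)-rG+Kr^2(1+G)$. Taking $r=1/(2K)$ shows that

$$1+G(x)\le K(1+f(x)-f^*).\tag{10}$$

**The two orders.** In either order we can write

$$d_k=F(x_k)+\xi_k+q_{k+1}-q_k+r_k,\tag{11}$$

where $\xi_k$ is a bounded martingale difference, $q_0=0$, $\|q_k\|\le K$ and $\|r_k\|\le K\|x_{k+1}-x_k\|$.

In random order, take $q_k=r_k=0$. In cyclic order, put $Q_i=\sum_{l<i}(h_l-F)$, so that $Q_1=Q_{m+1}=0$, and take

$$\xi_k=0,\qquad q_k=Q_{i_k}(x_k),\qquad r_k=Q_{i_{k+1}}(x_k)-Q_{i_{k+1}}(x_{k+1}).$$

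The same construction applies with $(d_k^2,V)$ in place of $(d_k,F)$. We denote its terms by $\xi_k',q_k',r_k'$.

**A shifted iterate.** Define

$$z_k=x_k+\alpha P_{k-1}\Bigl(q_k-\frac\beta{1-\beta}u_{k-1}\Bigr),\tag{12}$$

so that $z_0=x_0$. Using $u_k/(1-\beta)=\beta u_{k-1}/(1-\beta)+d_k$ and (11), we obtain the exact identity

$$z_{k+1}-z_k=-\alpha P_{k-1}\bigl(F(x_k)+\xi_k+r_k\bigr)+\alpha(P_k-P_{k-1})\Bigl(q_{k+1}-\frac{u_k}{1-\beta}\Bigr).\tag{13}$$

For Adam, we have $\|u_k\|\le\eta$, $\|P_k\|\le1/\varepsilon$ and $\|P_k-P_{k-1}\|\le\theta\eta^2/\varepsilon^3$. Hence $\|x_{k+1}-x_k\|\le K\alpha$, $\|z_k-x_k\|\le K\alpha$, and

$$\bigl\|z_{k+1}-z_k+\alpha P_{k-1}(F(x_k)+\xi_k)\bigr\|\le K\alpha(\alpha+\theta).\tag{14}$$

**Adam's second moment.** Let $\bar v_{-1}=0$ and

$$\bar v_k=(1-\theta)\bar v_{k-1}+\theta V(x_k),\qquad e_k=v_k-\bar v_k .$$

In random order, $e_k=(1-\theta)e_{k-1}+\theta\xi_k'$. Therefore

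$$\|e_k\|^2\le(1-\theta)\|e_{k-1}\|^2+\theta M_k+K\theta^2,\tag{15}$$

where $M_k=2(1-\theta)\langle e_{k-1},\xi'_k\rangle$ is a bounded martingale difference.

In cyclic order, $\tilde e_k=e_k-\theta q'_{k+1}$ satisfies $\tilde e_{-1}=0$ and $\tilde e_k=(1-\theta)\tilde e_{k-1}-\theta^2q'_k+\theta r'_k$. Therefore

$$\|e_k\|\le K(\alpha+\theta).\tag{16}$$

Of the estimates in this appendix, only (10) uses (A1).

## Appendix B: Proof of Theorem 3.1

Put $J_k=1+G_k$ and $W_k=G_k^2/(1+G_k)$, so that $W_k\le J_k\le W_k+2$.

The difference $D_k=\bar v_{k-1}-V(x_k)$ satisfies $D_{k+1}=(1-\theta)D_k+V(x_k)-V(x_{k+1})$. Thus

$$\|D_k\|\le(1-\theta)^k\eta^2+K\alpha/\theta .$$

Let $k_0=\lceil\theta^{-1}\log(1+4\eta^2/\varepsilon^2)\rceil\le K/\theta$. If $\alpha/\theta$ is small enough, then $\|D_k\|\le\varepsilon^2/2$ for $k\ge k_0$. By (9), we may also assume that

$$J_{k+1}\le(1+\theta/2)J_k.\tag{17}$$

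Suppose that $x_k\in\Omega$. If $k\ge k_0$ and $\|e_{k-1}\|\le\varepsilon^2/2$, then Lemma 3.1 applies with $v=v_{k-1}$. In all other cases, $|\langle\nabla f(x_k),P_{k-1}F(x_k)\rangle|\le KJ_k$. Hence

$$\langle\nabla f(x_k),P_{k-1}F(x_k)\rangle\ge W_k/K-KJ_k\bigl(\|e_{k-1}\|^2+\mathbf 1_{k<k_0}\bigr).$$

Both $z_k$ and $z_{k+1}$ lie within $K\alpha\le1$ of $x_k$. By (9),

$$f(z_{k+1})\le f(z_k)+\langle\nabla f(x_k),z_{k+1}-z_k\rangle+K\alpha^2J_k .$$

Together with (14) and $\alpha\le\theta$, this gives

$$\mathbb E_kf(z_{k+1})\le f(z_k)-\alpha W_k/K+K\alpha J_k\bigl(\theta+\|e_{k-1}\|^2+\mathbf 1_{k<k_0}\bigr).\tag{18}$$

Let $\tau'$ be a bounded stopping time such that $x_k\in\Omega$ for all $k<\tau'$. In random order, (15) and (17) imply

$$\mathbb E_k\bigl[J_{k+1}\|e_k\|^2\bigr]\le(1-\theta/2)J_k\|e_{k-1}\|^2+K\theta^2J_k .$$

Summing up to $\tau'$ and using $e_{-1}=0$, we get

$$\mathbb E\sum_{k<\tau'}J_k\|e_{k-1}\|^2\le K\theta\,\mathbb E\sum_{k<\tau'}J_k .$$

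In cyclic order, the same bound follows from (16). Also, (17) and (10) give

$$\sum_{k<k_0}J_k\le KJ_0/\theta\le K(1+\Delta)/\alpha .$$

Now sum (18), use $f(z_{\tau'})\ge f^*$, and substitute $J_k\le W_k+2$. For small $\theta$, the terms $K\theta W_k$ are absorbed on the left, leaving

$$\mathbb E\sum_{k<\tau'}W_k\le K\Bigl(\frac{1+\Delta}\alpha+\theta\,\mathbb E\tau'\Bigr).$$

Part (i) is the case $\tau'=T$. For (ii), take $\tau'=\min\{\tau,T\}$. Before time $\tau$ we have $W_k\ge\delta^2/2$, so the last term is absorbed when $\theta\le\delta^2/(4K)$. Letting $T\to\infty$ finishes the proof. ∎

## Appendix C: Proofs of Theorems 3.2–3.4

### C.1 An ascent lemma

Let $\mu=\mu_1p+\mu_2w$ with $\mu_1,\mu_2>0$. Put $\ell(x)=\langle\mu,x\rangle$ and $U=\{\ell\ge1\}$.

**Lemma C.1.** *Let $\psi_1,\dots,\psi_m$ be $C^2$ functions with bounded Hessians and average $\ell$. Suppose that their gradients are invariant under all translations along a vector $t$ with $\ell(t)>0$, and that*

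$$\mathcal C(\nabla\psi_i(x);\eta)=X_i(x)p+Y_i(x)w .$$

*Suppose that there are positive constants $A,A',B,B'$ such that, for all $x$,*

$$\operatorname{av}X_i\le A',\quad\operatorname{av}X_i^2\ge A^2,\quad\operatorname{av}Y_i\le-B',\quad\operatorname{av}Y_i^2\le B^2,$$

*and*

$$\sqrt{n-1}\;\mu_2B'/B>4\mu_1A'/A.\tag{19}$$

*Then any problem with $\nabla f_i=\nabla\psi_i$ on $U$ is divergent on $U$.*

*Proof.* We first run the methods on the $\psi_i$ and show that $\ell(x_k)\to+\infty$ almost surely. We have

$$V_1\ge A^2,\qquad \frac{B'^2}{n-1}\le V_j\le\frac{B^2}{n-1}\quad(j\ge2).$$

Call a positive diagonal matrix $P$ *good* if $P_{11}\le2/A$ and $P_{jj}\ge\sqrt{n-1}/(2B)$ for $j\ge2$. For every good $P$ and every $x$, (19) gives

$$\langle\mu,PF(x)\rangle\le\frac{2\mu_1A'}A-\frac{\sqrt{n-1}\,\mu_2B'}{2B}=:-c_0<0 .$$

*Adam.* Let $\varepsilon_0=B/\sqrt{n-1}$. For large $k$, we have $\bar v_{k,1}\ge A^2/2$ and $\bar v_{k,j}\le\varepsilon_0^2$ for $j\ge2$. Then $P_k$ is good whenever $\|e_k\|\le\min\{A^2/4,\varepsilon_0^2\}$. Since $P_k$ and $F$ are bounded, it follows that

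$$\langle\mu,P_{k-1}F(x_k)\rangle\le-c_0+K\|e_{k-1}\|^2\qquad\text{for large }k.$$

By (15), (16) and the strong law for bounded martingale differences,

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\|e_k\|^2\le K(\alpha+\theta)\qquad\text{almost surely.}$$

The same strong law applies to $\langle\mu,P_{k-1}\xi_k\rangle$. Hence (14) gives

$$\liminf_{T\to\infty}\frac{\ell(z_T)}{\alpha T}\ge c_0-K(\alpha+\theta),$$

which is positive when $\alpha+\theta$ is small.

*AdaGrad.* For each $j$, either $v_{k,j}\to\infty$ or $d_{k,j}\to0$. In both cases, the steps in coordinate $j$ tend to zero. Thus $r_k'\to0$, and (11) for the squares gives

$$v_k-\sum_{l\le k}V(x_l)=o(k)\qquad\text{almost surely.}$$

It follows that $\sqrt kP_{k-1}$ is eventually good and bounded. After applying $\ell$ to (13) and summing over $k<T$, the terms containing $F$ therefore contribute at least $(2c_0-o(1))\alpha\sqrt T$.

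The other contributions are $o(\sqrt T)$. First, $\sum_k\|P_k-P_{k-1}\|<\infty$ by monotonicity. Second, $\|P_{k-1}r_k\|=O(1/k)$. Third, the martingale $\sum_{k<T}\langle\mu,P_{k-1}\xi_k\rangle$ has predictable quadratic variation $O(\log T)$, so it is $O(\log T)$ almost surely by the martingale strong law.

*Return to the $f_i$.* For both methods, $z_k-x_k$ is bounded, so $\ell(x_k)\to+\infty$. In particular, $\inf_k\ell(x_k-x_0)$ is almost surely finite. For $x_0=\lambda t$, its law does not depend on $\lambda$, by translation invariance. The probability of remaining in $U$ therefore tends to one as $\lambda\to\infty$. On that event, the runs on $\psi_i$ and on $f_i$ coincide. Since $f-\ell$ is constant on $U$, we get $f(x_k)\to+\infty$. ∎

To make the objectives bounded below, we use

$$\varphi(r)=\begin{cases}2\arctan(e^r),&r\le0,\\ \pi/2+r,&r\ge0.\end{cases}$$

This function is positive, convex and $C^2$, with $0<\varphi'\le1$ and $0\le\varphi''\le\varphi'$.

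### C.2 Proof of Theorem 3.2

Let $a=6(n-1)^{-1/3}$ and $\mu=p+aw$. For $i=1,2,3$, set

$$\psi_i(x)=\ell(x)+\frac\rho8\sin\Bigl(\langle p+w,x\rangle+\frac{2\pi i}3\Bigr),\qquad f_i=\varphi\circ\psi_i .$$

The $f_i$ are positive and have bounded gradients and Hessians. The $\psi_i$ average to $\ell$, and $\nabla f_i=\nabla\psi_i$ on $U$. We take $t=p-w$, for which $\ell(t)=1-a>0$.

To verify (8), put $y=\varphi'(\ell(x))\mu$. Since $\log\varphi'$ is 1-Lipschitz, $\|\mu\|\ge1$ and $\rho/8\le1/16$,

$$\|\nabla f_i-y\|\le\Bigl(e^{\rho/8}-1+\sqrt2\,e^{\rho/8}\frac\rho8\Bigr)\|y\|\le\frac{3\rho}8\|y\| .$$

Thus $\|\nabla f_i-\nabla f\|\le\frac{3\rho}4\|y\|$ and $\|\nabla f\|\ge\frac{13}{16}\|y\|$, which proves (8).

At any $x$, the gradient of a batch of the $\psi_i$ equals $\mu+Z(p+w)$, where $|Z|\le1/16$. The three cosines have mean zero and mean square $1/2$. Averaging over batches therefore gives

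$$\operatorname{av}Z=0,\qquad\operatorname{av}Z^2=\zeta^2:=\frac{\rho^2}{128b}.$$

The bound on $b$ gives $\zeta^2\ge31.25\,n^{-1/3}\ge5a$. In particular, $a\le0.001$.

The norm of the batch gradient is $R(Z)=\sqrt{(1+Z)^2+(a+Z)^2}$. On $|Z|\le1/16$ it lies in $[0.9,1.1]$, so every batch is clipped. On the same interval,

$$(1/R)'=-(1+a+2Z)/R^3\le-1/2 .$$

It follows that

$$\operatorname{av}\frac Z{R(Z)}=\operatorname{av}\,Z\Bigl(\frac1{R(Z)}-\frac1{R(0)}\Bigr)\le-\frac{\zeta^2}2 .$$

The coordinates of the clipped gradient are $X=\eta(1+Z)/R(Z)\in[0.8\eta,\eta]$ and $Y=\eta(a+Z)/R(Z)$. They satisfy

$$\operatorname{av}Y\le\eta\Bigl(\frac a{0.9}-\frac{\zeta^2}2\Bigr)\le-\frac{\eta\zeta^2}4,\qquad\operatorname{av}Y^2\le\frac{\eta^2(a^2+\zeta^2)}{0.81}\le(1.25\,\eta\zeta)^2 .$$

With $A'=\eta$, $A=0.8\eta$, $B'=\eta\zeta^2/4$ and $B=1.25\eta\zeta$, condition (19) becomes $a\zeta\sqrt{n-1}>25$. It holds because

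$$a\zeta\sqrt{n-1}\ge\sqrt5\,a^{3/2}\sqrt{n-1}=\sqrt5\cdot6^{3/2}>32 .$$

Lemma C.1, applied to the batches, completes the proof. ∎

### C.3 Proof of Theorem 3.3

Given constant vectors $g_i$ with mean $\mu$, set

$$\psi_i(x)=\langle g_i,x\rangle,\qquad f_i(x)=\varphi(\ell(x))+\langle g_i-\mu,x\rangle,\qquad t=\mu.\tag{20}$$

These $f_i$ are convex, satisfy (A1) and (A2), and have gradients $g_i$ on $U$. Their variance $S^2$ is constant on $\mathbb R^n$.

Put $\chi=1-c_2$ and $\omega=\sqrt{(1-c_1)/2}\le1/2$. Let $\hat g_1,\hat g_2$ be the unit vectors in the span of $p,w$ with positive $p$-coordinates and with $w$-coordinates $\omega(1-\chi/2)$ and $-\omega$, respectively. Take

$$g_1=\hat g_1,\qquad g_2=c_2\hat g_2 .$$

Then (A4) holds on $U$. The angle between $g_1$ and $g_2$ is at most $2\arcsin\omega$, and $\mu$ lies between them. Both cosines are therefore at least $1-2\omega^2=c_1$, which gives (A3).

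For $\eta\le1/2$, the clipped gradients are $\eta\hat g_i$. We have $0<\mu_1\le1$ and $\mu_2=\omega\chi/4$, and we may take

$$A'=\eta,\qquad A=\eta\sqrt3/2,\qquad B'=\eta\omega\chi/4,\qquad B=\eta\omega .$$

Since $n-1\ge n/2$, the left side of (19) is $\omega\chi^2\sqrt{n-1}/16\ge75/16$. The right side is at most $8/\sqrt3<75/16$. Lemma C.1 applies. ∎

### C.4 Proof of Theorem 3.4

Let $n\ge10^8$, and set

$$D=2^{-24}\Phi,\qquad R=4(D+\eta),\qquad m=\bigl\lceil\max\{10,4R^2/\sigma^2\}\bigr\rceil,\qquad\zeta=R/\sqrt m .$$

Then $\zeta\ge\min\{R,\sigma\}/4$. Use (20) with

$$g_m=R(p+w),\qquad g_i=Dp-\frac R{2(m-1)}w\quad(i<m).$$

We have $S^2\le\|g_m-g_1\|^2/m\le4R^2/m\le\sigma^2$, and

$$0.9D\le\mu_1\le D+R/m,\qquad\mu_2=R/(2m).$$

In particular, $\|\nabla f\|\ge2^{-25}\Phi$ on $U$.

Let $\gamma$ and $\gamma'$ be the clipping factors of $g_1$ and $g_m$. Since $R/8\le\max\{\eta,\|g_1\|\}\le R/4+R/18$ and $\|g_m\|=\sqrt2R$, we have $\gamma/12\le\gamma'\le\gamma/4$. In particular,

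$$\operatorname{av}Y_i=\frac{\gamma'R}m-\frac{\gamma R}{2m}\le-\frac{\gamma R}{4m},\qquad\operatorname{av}Y_i^2\le\gamma^2\zeta^2\Bigl(\frac1{16}+\frac1{36}\Bigr).$$

We may therefore take

$$A'=\gamma(D+R/m),\quad A=\frac{\gamma\max\{D,\zeta\}}{12},\quad B'=\frac{\gamma R}{4m},\quad B=\frac{\gamma\zeta}3 .$$

The left side of (19) equals $\frac38\sqrt{n-1}\,\zeta^3/R^2$. The right side is at most

$$\frac{48(D+R/m)^2}{\max\{D,\zeta\}}\le\frac{96D^2}{\max\{D,\zeta\}}+\frac{96\zeta^3}{R^2}.$$

As $\frac38\sqrt{n-1}-96\ge\frac3{16}\sqrt n$, it suffices to prove that

$$\sqrt n\,\zeta^3\max\{D,\zeta\}>512D^2R^2.\tag{21}$$

If $R\le\sigma$, then $\zeta\ge R/4\ge D$. The left side of (21) exceeds $39R^4$, and the right side is at most $32R^4$.

If $R>\sigma$, put $E=\sqrt n\,\sigma^3\max\{D,\sigma\}$. The left side of (21) is at least $2^{-8}E$. The two terms of the minimum in (4) give, respectively,

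$$D^4\le2^{-24}E\qquad\text{and}\qquad D^2\eta^2\le2^{-24}E .$$

The right side of (21) is thus at most $2^{15}D^2\max\{D,\eta\}^2\le2^{-9}E$. So (21) holds in both cases, and Lemma C.1 applies. ∎

## Appendix D: Proof of Theorem 3.5

Let $\kappa_{k,l}\in[0,1)$ be the counters before step $k$, and put

$$\omega_{k,l}=\kappa_{k,l}+\mathbf 1_{l<i_k}\in[0,2),\qquad Q_k(x)=\sum_l\omega_{k,l}\bigl(\nabla f_l(x)-\nabla f(x)\bigr).$$

Step $k$ adds $\gamma_k$ to $\omega_{k,i_k}$. At the end of a cycle, it also subtracts one from every coordinate, which leaves the sum defining $Q_k$ unchanged. Therefore

$$Q_{k+1}(x_k)-Q_k(x_k)=d_k-\gamma_k\nabla f(x_k).$$

Set $q_k=Q_k(x_k)$ and $r_k=Q_{k+1}(x_k)-Q_{k+1}(x_{k+1})$, and define $z_k$ by (12). Identity (13) then holds with $\xi_k=0$ and with $\gamma_k\nabla f(x_k)$ in place of $F(x_k)$.

Let $\mathcal L=\{f\le f(x_0)\}$. By (9) and (10), $G$ is bounded on the closed unit neighborhood of $\mathcal L$. So are the component gradients, because $\|g_i\|\le G+\sqrt m\,S$. By (A2), so are all the Hessians. These bounds do not depend on $\alpha$ or $\theta$.

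We show by induction that $z_k\in\mathcal L$ and $\|x_k-z_k\|\le1/3$ up to the first time at which $G_k\le\delta$. This holds for $k=0$. Suppose that it holds at step $k$ and that $G_k>\delta$.

For small $\alpha$, we have $\|x_{k+1}-x_k\|\le1/3$, so the segment $[x_k,x_{k+1}]$ lies in the unit ball about $z_k$. Consequently,

$$\|q_k\|,\|q_{k+1}\|\le K,\qquad\|r_k\|\le K\alpha,\qquad\gamma_k\ge1/K .$$

By (12), both $\|x_k-z_k\|$ and $\|x_{k+1}-z_{k+1}\|$ are at most $K\alpha\le1/3$. In particular, $z_{k+1}$ lies in the same ball. Identity (13) gives

$$\bigl\|z_{k+1}-z_k+\alpha\gamma_kP_{k-1}\nabla f(x_k)\bigr\|\le K\alpha(\alpha+\theta).$$

As $\alpha+\theta\le\delta<G_k$, it follows that $\|z_{k+1}-z_k\|\le K\alpha G_k$. On the segment $[z_k,z_{k+1}]$, the gradient of $f$ differs from $\nabla f(x_k)$ by at most $K\alpha$. Since $P_{k-1}\succeq I/(\eta+\varepsilon)$,

$$f(z_{k+1})\le f(z_k)-\alpha G_k^2/K+K\alpha(\alpha+\theta)G_k\le f(z_k)-\frac{\alpha\delta^2}{2K},$$

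provided that $\alpha+\theta\le\delta/(2K^2)$. This closes the induction.

Since $f\ge f^*$, there can be at most $2K\Delta/(\alpha\delta^2)$ such steps. For the nonadaptive method, the same proof applies with $P_k=I$ and $\beta=\theta=0$. ∎
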